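\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spec}{spec}

\title{Attainable accuracy of the shifted pipelined Conjugate Gradients algorithm under worst-case and random rounding errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shifted pipelined Conjugate Gradient (CG) method of Cools and Vanroose relies on a shift $\sigma$ that is tuned a posteriori to limit the amplification of rounding errors. We study whether tuning is necessary, for the unpreconditioned method with a fixed shift and zero initial guess, in the usual normwise error model with precision $\eps$. Under worst-case errors an arbitrary shift does not suffice. For every system, two admissible errors can stop the algorithm by the time MINRES would have solved the shifted system. On a model problem this limits the accuracy to $\eps^{\theta+o(1)}$, with a sharp exponent $\theta<1$, whenever $\sigma>\lambda_{\min}+\lambda_{\max}$. If the errors have diffuse random directions, however, the iteration treats $\sigma$ as one more eigenvalue and removes the amplified errors itself. With high probability, any shift of the order of $\|A\|$ then gives convergence at a Chebyshev-type rate and a backward error $O(k\eps)$ after $k$ steps, as for classic CG. This second result is asymptotic. It requires a large dimension, a correspondingly high precision, a spectrum without heavy clusters, and a right-hand side that excites almost all eigenvectors.
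\end{abstract}

\section{Introduction}

The Conjugate Gradient (CG) method \cite{HS} solves a symmetric positive definite system $Ax=b$, $A\in\mathbb{R}^{n\times n}$, by constructing approximations in the Krylov subspaces
\[
\mathcal{K}_i(A,b):=\operatorname{span}\{b,Ab,\dots,A^{i-1}b\}.
\]
On large parallel machines its speed is limited by the global reductions in its dot products. Chronopoulos and Gear \cite{ChG} merged the two reductions of an iteration. The pipelined method of Ghysels and Vanroose \cite{GV} overlaps the remaining one with the sparse matrix-vector product (\textsc{spmv}). It needs additional recurrences, and these amplify local rounding errors \cite{CRSTT,CYAGV}.

As a remedy, Cools and Vanroose \cite{CV} replace the auxiliary vector $Ar_i$ by $(A-\sigma I)r_i$. They measure the amplification by a function $\psi_i(\sigma)$ and choose $\sigma$ by minimizing it, using the coefficients of an earlier run. Later work analyzes shifted bases for deep pipelines \cite{C18,CCV}, or avoids the parameter at the cost of a second \textsc{spmv} \cite{CC}. These analyses describe the gaps between true and recursively computed vectors, but do not prove that the recursive residual converges. The classical theory \cite{Paige,G89} does not apply directly, because pipelined residuals need not satisfy the Lanczos recurrence up to local errors \cite{GLC}. We know of neither a convergence theorem nor a lower bound for the algorithm of \cite{CV} in finite precision.

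This paper asks how far the requirement of a tuned shift can be removed. We treat the unpreconditioned algorithm with a fixed shift $\sigma>0$ and $x_0=0$, under normwise local error bounds of size $\eps$.
\begin{itemize}
\item Theorem~\ref{thm:lower} bounds the worst-case accuracy from below, for every system and every shift.
\item Theorem~\ref{thm:random} concerns errors with diffuse random directions, and large systems that satisfy the conditions (A1)--(A3) of Section~\ref{sec:assumptions}. With high probability the unmodified algorithm converges and reaches the accuracy bound of classic CG, up to a factor of order $\max\{\sigma/\|A\|,\|A\|/\sigma\}$. This includes shifts for which $\psi_i(\sigma)$, formed from the exact CG coefficients, grows exponentially.
\item Theorem~\ref{thm:model} treats equispaced spectra. For $\sigma>\lambda_{\min}+\lambda_{\max}$ the worst-case accuracy is exactly $\eps^{\theta+o(1)}$ with an explicit $\theta<1$, while random errors give $\eps$ up to logarithms.
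\end{itemize}
Probabilistic error analysis typically improves the dimensional constants in a bound \cite{HM,CHM}. Here it changes the power of $\eps$.

\section{The shifted pipelined CG algorithm in finite precision}

\subsection{Recurrences and local rounding errors}

Alg.\,\ref{alg} is Algorithm~3 of \cite{CV} without preconditioner, with the local errors written out. All symbols denote computed quantities. We set $\beta_0=0$ and omit terms that contain this factor. Norms are Euclidean, and coordinate vectors $e_0,e_1,\dots$ are indexed from zero. By scaling $b$, and $A$ together with $\sigma$, we may assume
\begin{equation}\label{eq:scale}
\|b\|=1,\qquad \max\{\|A\|,\sigma\}=1,\qquad\text{and we put}\quad \kappa:=1/\min\{\lambda_{\min}(A),\sigma\}.
\end{equation}
In particular $\|A-\sigma I\|\le1$.

\begin{algorithm}[t]
\caption{Shifted pipelined CG with local rounding errors}\label{alg}
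\begin{algorithmic}[1]
\State $x_0:=0$; \ $r_0:=b+\delta^r_{-1}$; \ $w_0:=(A-\sigma I)r_0+\delta^w_{-1}$
\For{$i=0,1,\dots$}
\State stop if $r_i=0$
\State $a_i:=(w_i+\sigma r_i,r_i)/\|r_i\|^2+\delta^a_i$; \ $\beta_i:=(1+\delta^\beta_i)\|r_i\|^2/\|r_{i-1}\|^2$ if $i>0$
\State $\alpha_i:=(a_i-\beta_i/\alpha_{i-1})^{-1}$; \ stop if this is a division by zero
\State $z_i:=Aw_i+\beta_iz_{i-1}+\delta^z_i$
\State $s_i:=w_i+\beta_is_{i-1}+\delta^s_i$
\State $p_i:=r_i+\beta_ip_{i-1}+\delta^p_i$
\State $x_{i+1}:=x_i+\alpha_ip_i+\delta^x_i$
\State $r_{i+1}:=r_i-\alpha_is_i-\alpha_i\sigma p_i+\delta^r_i$
\State $w_{i+1}:=w_i-\alpha_iz_i+\delta^w_i$
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{run} with precision $\eps\in(0,1)$ is an execution in which $\|\delta^r_{-1}\|,\|\delta^w_{-1}\|,|\delta_i^\beta|\le\eps$ and
\begin{equation}\label{eq:local}
\begin{aligned}
\|\delta^z_i\|&\le\eps(\|A\|\|w_i\|+\beta_i\|z_{i-1}\|), &\quad \|\delta^x_i\|&\le\eps(\|x_i\|+|\alpha_i|\|p_i\|),\\
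\|\delta^s_i\|&\le\eps(\|w_i\|+\beta_i\|s_{i-1}\|), & \|\delta^r_i\|&\le\eps(\|r_i\|+|\alpha_i|\|s_i\|+|\alpha_i|\sigma\|p_i\|),\\
\|\delta^p_i\|&\le\eps(\|r_i\|+\beta_i\|p_{i-1}\|), & \|\delta^w_i\|&\le\eps(\|w_i\|+|\alpha_i|\|z_i\|),\\
&&|\delta^a_i|&\le\eps(\|w_i\|/\|r_i\|+\sigma+\beta_i/|\alpha_{i-1}|).
\end{aligned}
\end{equation}
The error bounds of \cite[Section~3]{CV} have this form with $\eps=O(n+\mathrm{nz}\sqrt n)\,\mathbf{u}$. Here $\mathbf{u}$ is the machine precision and $\mathrm{nz}$ is the largest number of nonzeros in a row of $A$.

\subsection{Three-term form of the recurrences}

For a sequence $u$, write $(\mathcal{D}u)_l:=a_lu_l-u_{l+1}/\alpha_l-\beta_lu_{l-1}/\alpha_{l-1}$. Eliminating $s_l+\sigma p_l$ and $z_l$ gives
\begin{align}
w_l+\sigma r_l&=(\mathcal{D}r)_l+\phi_l, & \phi_l&:=\delta^r_l/\alpha_l-\beta_l\delta^r_{l-1}/\alpha_{l-1}-\delta^s_l-\sigma\delta^p_l,\label{eq:r3}\\
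Aw_l&=(\mathcal{D}w)_l+\phi'_l, & \phi'_l&:=\delta^w_l/\alpha_l-\beta_l\delta^w_{l-1}/\alpha_{l-1}-\delta^z_l.\label{eq:w3}
\end{align}
Multiply \eqref{eq:r3} by $A-\sigma I$ and subtract \eqref{eq:w3}. The gap $h_l:=(A-\sigma I)r_l-w_l$ then satisfies
\begin{equation}\label{eq:h3}
\sigma h_l=(\mathcal{D}h)_l+(A-\sigma I)\phi_l-\phi'_l,\qquad h_0=-\delta^w_{-1}.
\end{equation}

Let $T_i$ be the symmetric tridiagonal matrix with diagonal $a_0,\dots,a_{i-1}$ and off-diagonal $-\omega_1,\dots,-\omega_{i-1}$, where $\omega_l:=\sqrt{\beta_l}/\alpha_{l-1}$. Define
\[
\rho_l:=\|r_0\|\sqrt{\beta_1\cdots\beta_l},\qquad c_l:=(\rho_l/\rho_0,\dots,\rho_l/\rho_{l-1},1)^T,
\]
and pad $c_l$ with zeros when needed. Since $a_l=1/\alpha_l+\beta_l/\alpha_{l-1}$, the pivots of $T_i$ are the numbers $1/\alpha_l$, and
\begin{equation}\label{eq:pivots}
T_{l+1}c_l=e_l/\alpha_l,\qquad T_i^{-1}=\sum_{l<i}\alpha_lc_lc_l^T .
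\end{equation}
We also use the polynomials $R_0:=1$ and
\[
R_i(\lambda):=\frac{\det(T_i-\lambda I)}{\det T_i},\qquad G_{il}(\lambda):=\rho_0R_i(\lambda)\,e_0^T(T_i-\lambda I)^{-1}e_l\quad(l<i),
\]
of degree at most $i$. If $\lambda u_l=(\mathcal{D}u)_l+\chi_l$ for all $l<i$, then
\begin{equation}\label{eq:voc}
u_i=R_i(\lambda)u_0+\sum_{l<i}G_{il}(\lambda)\chi_l/\rho_l .
\end{equation}
Formulas of this kind are standard, see \cite{Zemke}. To verify this one for scalar sequences, divide equation $l$ by $\rho_l$ to obtain
\[
(T_i-\lambda I)(u_l/\rho_l)_{l<i}=\frac{u_i}{\alpha_{i-1}\rho_{i-1}}\,e_{i-1}-(\chi_l/\rho_l)_{l<i}.
\]
Solve for the first entry, and use
\[
e_0^T(T_i-\lambda I)^{-1}e_{i-1}=\frac{\omega_1\cdots\omega_{i-1}}{\det(T_i-\lambda I)}=\frac{\alpha_{i-1}\rho_{i-1}}{\rho_0R_i(\lambda)}.
\]
The identity extends to $\lambda\in\spec T_i$ by continuity.

\subsection{A combination of gaps that escapes the amplification}\label{sec:invariant}

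By \eqref{eq:h3} and \eqref{eq:voc}, the initial gap $h_0$ is multiplied by $R_i(\sigma)$. The function $\psi_i$ of \cite{CV} records this growth: the product of the first $i$ propagation matrices there maps $(0,1,1-\alpha_0\sigma,0)^T$ to a vector with third entry $R_{i+1}(\sigma)$. For the exact CG coefficients and $\sigma=3\|A\|$, for example, $|R_i(\sigma)|\ge2^i$.

The residual gap $f_i:=b-Ax_i-r_i$ is driven by $h_i$, but the growing parts of the two gaps are proportional. Put
\begin{equation}\label{eq:d}
d_i:=f_i-h_i/\sigma=b-Ax_i-(Ar_i-w_i)/\sigma .
\end{equation}
Then $d_0=-\delta^r_{-1}+\delta^w_{-1}/\sigma$, and substitution of the recurrences gives
\begin{align}
d_{i+1}-d_i&=-A\delta^x_i+\bigl(\alpha_i(As_i-z_i)+\delta^w_i-A\delta^r_i\bigr)/\sigma,\notag\\
As_i-z_i&=\sum_{l\le i}(\rho_i/\rho_l)^2(A\delta^s_l-\delta^z_l).\label{eq:zgap}
\end{align}
With $\Theta_l:=\sum_{i=l}^{k-1}\alpha_i(\rho_i/\rho_l)^2$ we obtain
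\begin{equation}\label{eq:dsum}
d_k=d_0-\sum_{l<k}A\delta^x_l+\frac1\sigma\sum_{l<k}\bigl(\delta^w_l-A\delta^r_l+\Theta_l(A\delta^s_l-\delta^z_l)\bigr).
\end{equation}
Neither $R_i(\sigma)$ nor $G_{il}(\sigma)$ occurs here. Hence, if $r_k$ and $w_k$ both become small, the amplified errors disappear from the true residual. The question is whether they do become small.

\section{Stability analysis for worst-case rounding errors}

For real $\mu$, let
\[
\Lambda_m(\mu):=\min\{\|P(A)b\|:\ \deg P\le m,\ P(\mu)=1\}.
\]
This is the residual norm of exact MINRES for $(A-\mu I)x=b$ after $m$ steps. Suppose that $\Lambda_m(\sigma)\le\eps$. We construct a run that stops within $m$ iterations.

Let $P_*$ attain $\Lambda_m(\sigma)$ and put $\xi:=P_*(A)b$. By optimality, $\xi$ is orthogonal to $P(A)b$ whenever $\deg P\le m$ and $P(\sigma)=0$. Applying this to $P-P(\sigma)P_*$ gives the classical reproducing property
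\[
(P(A)b,\xi)=P(\sigma)\|\xi\|^2\qquad(\deg P\le m).
\]
Define $\Phi(P):=P(A)b-P(\sigma)\xi$. For $P$ and $Q$ of degree at most $m$,
\begin{equation}\label{eq:form}
(\Phi(P),\Phi(Q))=\bigl((PQ)(A)b,b\bigr)-(PQ)(\sigma)\|\xi\|^2,
\end{equation}
which depends only on the product $PQ$.

Take $\delta^r_{-1}=-\xi$ and $\delta^w_{-1}=(A-\sigma I)\xi$, and let all other errors be zero. Then $r_0=\Phi(1)$ and $w_0=\Phi(\lambda-\sigma)$. Note that $A\Phi(P)=\Phi(\lambda P)$ when $P(\sigma)=0$. Equations \eqref{eq:r3} and \eqref{eq:w3} and the recurrence $\lambda R_l=(\mathcal{D}R)_l$ therefore give, by induction,
\[
r_i=\Phi(R_i),\qquad w_i=\Phi((\lambda-\sigma)R_i),\qquad w_i+\sigma r_i=\Phi(\lambda R_i).
\]

Suppose that iterations $0,\dots,m-1$ are all completed. By \eqref{eq:form},
\begin{equation}\label{eq:sym}
(w_i+\sigma r_i,r_j)=(r_i,w_j+\sigma r_j)\qquad(i,j<m).
\end{equation}
Assume inductively that $r_0,\dots,r_i$ are mutually orthogonal, with $i<m$. The left side of \eqref{eq:sym} equals $a_i\|r_i\|^2$ for $j=i$. By \eqref{eq:sym} and \eqref{eq:r3}, it equals $-\|r_i\|^2/\alpha_{i-1}$ for $j=i-1$, and zero for $j<i-1$. Taking the inner product of \eqref{eq:r3} for $l=i$ with $r_j$ now yields $(r_{i+1},r_j)=0$ for all $j\le i$.

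Thus $r_0,\dots,r_m$ are mutually orthogonal. They lie in $\{\Phi(P):\deg P\le m\}$, which has dimension at most $m$ because $\Phi(P_*)=0$. Since $r_0,\dots,r_{m-1}$ are nonzero, $r_m=0$.

Whether the run stops here or earlier, each iterate is a combination of residuals and lies in $\mathcal{K}_{m+1}(A,b)$. We have proved the following.

\begin{theorem}\label{thm:lower}
Let $A$ be symmetric positive definite, let $\sigma>0$, and suppose $\Lambda_m(\sigma)\le\eps$. There is a run, with errors only in $r_0$ and $w_0$, that stops after at most $m$ iterations, either with zero recursive residual or by breakdown. All its iterates satisfy
\[
\|b-Ax_i\|\ge\Lambda_{m+1}(0).
\]
\end{theorem}

The two errors obey the bounds of \cite{CV} even for $\eps=\mathbf{u}$. If $b-\xi$ is regarded as the right-hand side, only $w_0$ is computed inexactly, and the lower bound changes by at most $\eps$. The theorem is a statement about the normwise model. It does not claim that round-to-nearest arithmetic produces these particular errors.

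\section{Stability analysis for random rounding errors}

The error used above lies in a Krylov subspace of small dimension. A random error is almost orthogonal to all such subspaces. We show that its amplified image then behaves like an eigenvector with eigenvalue $\sigma$, which CG damps like any other.

\subsection{Assumptions}\label{sec:assumptions}

Let $(\lambda_\nu,q_\nu)$, $\nu=1,\dots,n$, be orthonormal eigenpairs of $A$. Fix a number of iterations $k\ge1$, a constant $L\ge1$ and a resolution $\eta>0$, and put $K:=2Lk\kappa$. We assume:
\begin{itemize}
\item[(A1)] Every interval of length $\ell\ge\eta$ contains at most $L\sqrt{\ell}\,n$ eigenvalues, counted with multiplicity.
\item[(A2)] The set $J_0:=\{\nu:|(b,q_\nu)|<\eta/\sqrt n\}$ has at most $L\sqrt\eta\,n$ elements.
\item[(A3)] $\eta\le K^{-C_0}$, $n\ge1/\eta$ and $\eps\sqrt n\le\eta^4$, where $C_0$ is a sufficiently large absolute constant.
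\end{itemize}
Condition (A1) allows outliers, gaps, and inverse square root singularities in the eigenvalue density. The shift may lie inside the spectrum, in a gap, or outside it.

Write the errors $\delta^r,\delta^w,\delta^z,\delta^s,\delta^p$, in order of occurrence, as scalar multiples of random unit vectors $\xi_1,\xi_2,\dots$. We call the errors \emph{diffuse} if
\begin{equation}\label{eq:diffuse}
\mathbb{E}\bigl[e^{(v,\xi_j)}\mid\xi_1,\dots,\xi_{j-1}\bigr]\le e^{L\|v\|^2/(2n)}\qquad\text{for all }j\text{ and all }v\in\mathbb{R}^n .
\end{equation}
This holds for independent directions that are uniform on the sphere. It also holds if, given the past, the entries of $\xi_j$ have modulus at most $\sqrt{L/n}$ and carry independent fair signs. The scalar multiples, and the errors $\delta^x,\delta^a,\delta^\beta$, are arbitrary within the bounds that define a run. Randomness is not used before Section~\ref{sec:eigenvalue}.

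Put $\tau:=\eta^{1/10}$. We write $X\lesssim Y$ if $X\le K^cY$ for an absolute constant $c$ that does not depend on $C_0$. We choose $C_0$ last, so that each of the finitely many products $K^c\tau$ below is as small as required. In this section $O(\cdot)$ hides absolute constants only.

\subsection{Perturbed Lanczos recurrences}

Parts (a) and (c) of the next lemma go back to Paige \cite{Paige}. We include a short proof, which also yields (b).

\begin{lemma}\label{lem:paige}
Let $B$ be symmetric, let $v_0,\dots,v_{m-1}$ be unit vectors, and put $V_l:=[v_0,\dots,v_{l-1}]$. Let $T_m$ be symmetric tridiagonal with real entries $a_l$ and $-\omega_l$ and leading submatrices $T_l$, and let $\omega_0=0$. Suppose that, for some $t>0$,
\[
|a_l-(Bv_l,v_l)|\le t\ \ (l<m),\qquad \|Bv_l-a_lv_l+\omega_{l+1}v_{l+1}+\omega_lv_{l-1}\|\le t\ \ (l<m-1).
\]
Put $\Delta:=96m^2t$.
\begin{itemize}
\item[(a)] $\spec T_m\subset[\lambda_{\min}(B)-\Delta,\lambda_{\max}(B)+\Delta]$.
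\item[(b)] If $\lambda_{\min}(B)\ge\Delta$, $l<m$, and $T_{l+1}c$ is a multiple of $e_l$, then $\|V_{l+1}c\|^2\le\frac32\|c\|^2$.
\item[(c)] If $1\le l<m$ and $U$ is the strictly upper triangular part of $V_l^TV_l$, then
$\|T_lU-UT_l+\omega_lV_l^Tv_le_{l-1}^T\|\le6mt$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\tilde v_l:=-\omega_{l+1}v_{l+1}$ for $l<m-1$, and $\tilde v_{m-1}:=Bv_{m-1}-a_{m-1}v_{m-1}+\omega_{m-1}v_{m-2}$. Fix $l<m$, and write $V=V_{l+1}$, $T=T_{l+1}$ and $V^TV=I+U+U^T$. Then
\[
BV=VT+\tilde v_le_l^T+F,
\]
where the columns of $F$ have norm at most $t$. The inner product of column $j$ with $v_j$ gives $|(\tilde v_j,v_j)+(\tilde v_{j-1},v_{j-1})|\le2t$, the second term being absent for $j=0$. Hence $|(\tilde v_j,v_j)|\le2mt$. Symmetry of $V^TBV$ gives
\[
(TU-UT)+(TU^T-U^TT)=V^T\tilde v_le_l^T-e_l\tilde v_l^TV+V^TF-F^TV .
\]
The first bracket is upper triangular and the second is lower triangular. Therefore
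\[
E:=TU-UT-V^T\tilde v_le_l^T
\]
is upper triangular, with entries of modulus at most $2t$ above the diagonal. Its diagonal entries are $(\tilde v_{j-1},v_{j-1})-(\tilde v_j,v_j)$. So $\|E\|\le6mt$, which proves (c).

Now let $\mu\le\lambda_{\min}(B)-\Delta$, and let $\pi_0,\pi_1,\dots$ be the pivots of $T_m-\mu I$. As long as they are positive, define $\tilde c_0:=1$ and $\tilde c_{l+1}:=(\omega_{l+1}\tilde c_l^T/\pi_l,1)^T$, so that $(T_{l+1}-\mu I)\tilde c_l=\pi_le_l$. Put $u_l:=V_{l+1}\tilde c_l$ and $o_l:=(u_l,v_l)-1=\tilde c_l^TUe_l$. We prove by induction that $|o_l|\le l/(4m)$ and $\pi_l\ge\Delta\|\tilde c_l\|^2/4$.

We have $o_0=0$. Suppose that the first bound holds up to $l$ and the second below $l$. The recurrences
\[
\|u_j\|^2=1+2o_j+(\omega_j/\pi_{j-1})^2\|u_{j-1}\|^2,\qquad \|\tilde c_j\|^2=1+(\omega_j/\pi_{j-1})^2\|\tilde c_{j-1}\|^2
\]
give $\frac12\|\tilde c_l\|^2\le\|u_l\|^2\le\frac32\|\tilde c_l\|^2$. The last row of $U$ vanishes, so $\tilde c_l^T(TU-UT)\tilde c_l=-\pi_lo_l$. This means that
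\[
(u_l,\tilde v_l)=-\pi_lo_l-\tilde c_l^TE\tilde c_l .
\]
Since $(B-\mu I)u_l=\pi_lv_l+\tilde v_l+F\tilde c_l$, we obtain
\[
\tfrac12\Delta\|\tilde c_l\|^2\le((B-\mu I)u_l,u_l)=\pi_l-\tilde c_l^TE\tilde c_l+(u_l,F\tilde c_l)\le\pi_l+7mt\|\tilde c_l\|^2 .
\]
This gives the bound on $\pi_l$. If $l<m-1$, then $o_{l+1}=-(u_l,\tilde v_l)/\pi_l=o_l+\tilde c_l^TE\tilde c_l/\pi_l$. The last term has modulus at most $24mt/\Delta=1/(4m)$, and the induction is complete.

All pivots are positive, which gives the lower bound in (a). The upper bound follows by replacing $(B,T_m)$ by $(-B,-T_m)$. The choice $\mu=0$ gives (b).
\end{proof}

\subsection{Regular runs}

For $0\le i\le k+1$, call a run \emph{$i$-regular} if iterations $0,\dots,i-1$ are completed,
\[
\spec T_i\subset[1/(2\kappa),2],\qquad\text{and}\qquad\|w_l\|\le2\|r_l\|\quad(l<i).
\]
Every run is $0$-regular. The bound on $\delta^\beta$ shows that $\bigl|\|r_l\|/\rho_l-1\bigr|\lesssim\eps$ whenever $l\le k$ and $r_l\ne0$.

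Consider an $i$-regular run and $l<i$. By \eqref{eq:pivots}, $\|c_l\|^2/(2\kappa)\le1/\alpha_l\le a_l\le2$. Hence
\[
\tfrac12\le\alpha_l\le2\kappa,\qquad \rho_l\le2\sqrt\kappa\,\rho_j\quad(j\le l).
\]
Unrolling the recurrence for $p_l$ gives $\|p_l\|\le(1+\eps)^{l+1}\sum_{j\le l}(\rho_l/\rho_j)^2\|r_j\|\lesssim\rho_l$. In the same way $\|s_l\|,\|z_l\|\lesssim\rho_l$ and $\|x_{l+1}\|\lesssim1$. From \eqref{eq:local} and \eqref{eq:dsum} we conclude that
\begin{equation}\label{eq:crude}
\|\delta^z_l\|,\|\delta^s_l\|,\|\delta^p_l\|,\|\delta^r_l\|,\|\delta^w_l\|,\|\phi_l\|,\|\phi'_l\|\lesssim\eps\rho_l,\qquad \|\delta^x_l\|,\|d_i\|\lesssim\eps .
\end{equation}

Let $\mathcal{J}$ be the family of index sets
\[
J=J_0\cup\{\nu:\operatorname{dist}(\lambda_\nu,X)\le2\eta\},\qquad X\subset\eta\mathbb{Z}\cap[0,2],\quad|X|\le2k^2 .
\]
This family does not depend on the run. By (A1)--(A3),
\begin{equation}\label{eq:count}
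|J|\le5k^2L\sqrt\eta\,n<n,\qquad \log|\mathcal{J}|\le2k^2\log(2/\eta+2)\lesssim\sqrt\eta\,n .
\end{equation}
Outside one such set, $w_l$ agrees with a Krylov vector to high \emph{relative} accuracy, however small $w_l$ has become.

\begin{lemma}\label{lem:krylov}
For an $i$-regular run with $i\le k$ there is $J\in\mathcal{J}$ with the following property. For all $l\le i$ and $\nu\notin J$, the eigenvalue $\lambda_\nu$ has distance at least $\eta$ from $\sigma$ and from $\spec T_l$, and
\[
(w_l,q_\nu)=R_l(\lambda_\nu)(\lambda_\nu-\sigma)(b,q_\nu)(1+\vartheta_{l\nu}),\qquad|\vartheta_{l\nu}|\le\tau/2 .
\]
In particular $w_i\ne0$.
\end{lemma}

\begin{proof}
Obtain $X$ by rounding $\sigma$ and all eigenvalues of $T_1,\dots,T_i$ down to multiples of $\eta$. These are at most $2k^2$ points of $[0,2]$, and the distance claim follows.

Apply \eqref{eq:voc} to the $q_\nu$-component of \eqref{eq:w3}. Since $|G_{lj}(\lambda_\nu)|\le\rho_0|R_l(\lambda_\nu)|/\eta$, the bounds \eqref{eq:crude} show that $(w_l,q_\nu)/R_l(\lambda_\nu)$ differs from $(\lambda_\nu-\sigma)(b,q_\nu)$ by $\lesssim\eps/\eta$. The latter number has modulus at least $\eta^2/\sqrt n$. So $|\vartheta_{l\nu}|\lesssim\eps\sqrt n/\eta^3\le\eta$.
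\end{proof}

A regular run can be continued if $w_l+\sigma r_l$ is close to $Br_l$ for some suitable symmetric matrix $B$. This matrix need not be close to $A$.

\begin{lemma}\label{lem:continue}
Let a run be $i$-regular with $i\le k$. Suppose that a symmetric $B$ with $\spec B\subset[1/\kappa,1]$ satisfies
\begin{equation}\label{eq:B}
\|w_l-(B-\sigma I)r_l\|\le2\tau(\|r_l\|+\|w_l\|)\qquad(l\le i).
\end{equation}
Then the run is $(i+1)$-regular, and Lemma~\ref{lem:paige} applies with $v_l=r_l/\|r_l\|$, $m=i+1$ and $t=7\tau$.
\end{lemma}

\begin{proof}
Since $\|B-\sigma I\|\le1$, \eqref{eq:B} implies $\|w_l\|\le2\|r_l\|$ and $\|w_l+\sigma r_l-Br_l\|\le6\tau\|r_l\|$ for $l\le i$. By Lemma~\ref{lem:krylov}, $r_i\ne0$. Thus $a_i$, $\beta_i$ and $T_{i+1}$ are defined.

For $l<i$, equation \eqref{eq:r3} reads
\[
\frac{w_l+\sigma r_l}{\rho_l}=a_l\frac{r_l}{\rho_l}-\omega_{l+1}\frac{r_{l+1}}{\rho_{l+1}}-\omega_l\frac{r_{l-1}}{\rho_{l-1}}+\frac{\phi_l}{\rho_l}.
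\]
The entries of $T_i$ have modulus at most $2$, so the case $l=i-1$ gives $\omega_i=O(1)$. Replacing each $r_j/\rho_j$ by $v_j$ and dropping $\phi_l$ therefore costs $\lesssim\eps$. Also $|\delta_l^a|\le\eps(3+\omega_l^2\alpha_{l-1})\lesssim\eps$ for $l\le i$. Both hypotheses of Lemma~\ref{lem:paige} follow.

Part (a) of that lemma gives $\spec T_{i+1}\subset[1/(2\kappa),2]$. In particular the last pivot $a_i-\beta_i/\alpha_{i-1}$ is positive, and iteration $i$ is completed.
\end{proof}

Regularity implies convergence, by the argument of \cite{DGK}. Let a run be $(k+1)$-regular, with $\spec T_{k+1}\subset[\mu_-,\mu_+]$ and $\mu_->0$. For $l<k$ we have $T_{k+1}c_l=(e_l-\sqrt{\beta_{l+1}}\,e_{l+1})/\alpha_l$. So exact CG with matrix $T_{k+1}$ and initial residual $\rho_0e_0$ has residuals $\rho_le_l$ and search directions $\rho_lc_l$. The Chebyshev bound for exact CG gives
\begin{equation}\label{eq:cheb}
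\|r_l\|\le3\sqrt{\frac{\mu_+}{\mu_-}}\left(\frac{\sqrt{\mu_+}-\sqrt{\mu_-}}{\sqrt{\mu_+}+\sqrt{\mu_-}}\right)^{l}\qquad(l\le k).
\end{equation}

\subsection{The shift as an additional eigenvalue}\label{sec:eigenvalue}

Assume now that the errors are diffuse. The vectors $h_0,\dots,h_k$ involve the first $5k+2$ directions $\xi_j$. Put $\zeta_j:=\xi_j$ for errors in $w$ and $z$, and $\zeta_j:=(A-\sigma I)\xi_j$ for errors in $r$, $s$ and $p$. By \eqref{eq:h3}, whatever the computed coefficients are,
\[
h_0,\dots,h_k\in\mathcal{Z}:=\operatorname{span}\{\zeta_1,\dots,\zeta_{5k+2}\}.
\]
Let $\Pi_{J,j}$ be the orthogonal projector onto $\operatorname{span}\{q_\nu:\nu\in J\}+\mathcal{K}_j(A,b)$, and put $M:=k+2+\lceil(k+1)/\tau^2\rceil$.

\begin{lemma}\label{lem:angle}
With probability at least $1-e^{-\sqrt n}$,
\begin{equation}\label{eq:angle}
\|\Pi_{J,M}h\|\le\tau\|h\|\qquad\text{for all }h\in\mathcal{Z}\text{ and all }J\in\mathcal{J}.
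\end{equation}
\end{lemma}

\begin{proof}
The vectors $\zeta_j$ have norm at most one and also satisfy \eqref{eq:diffuse}. Let $\Pi$ be an orthogonal projector of rank at most $d$ that is determined by $\xi_1,\dots,\xi_{j-1}$. As in \cite{HKZ}, average \eqref{eq:diffuse} over a Gaussian vector $v$ with covariance $\frac{n}{2L}\Pi$. This gives $\mathbb{E}\exp(n\|\Pi\zeta_j\|^2/(4L))\le2^{d/2}$, and hence
\begin{equation}\label{eq:tail}
\mathbb{P}(\|\Pi\zeta_j\|\ge t)\le\exp\bigl(d/2-nt^2/(4L)\bigr).
\end{equation}
The same bound holds for $\xi_j$.

Put $\gamma:=1/(64L^4)$. By (A1), at most $n/(4L)$ eigenvalues lie within $2\gamma$ of $\sigma$. Apply \eqref{eq:tail} to $\xi_j$, with the projector onto their eigenvectors and $t^2=3/4$. It follows that $\|\zeta_j\|\ge\gamma$, except with probability $e^{-n/(16L)}$.

Next apply \eqref{eq:tail} with $t=\tau^2$ to each of the requirements
\[
|(\zeta_j,\zeta_l)|\le\tau^2\quad(l<j),\qquad\|\Pi_{J,M}\zeta_j\|\le\tau^2\quad(J\in\mathcal{J}).
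\]
We have $M\lesssim\eta^{-1/5}\le\sqrt\eta\,n$. By \eqref{eq:count}, all ranks, and the logarithm of the number of requirements, are $\lesssim\sqrt\eta\,n$. On the other hand $nt^2=\sqrt\eta\,n/\tau$. The total failure probability, including the bounds on $\|\zeta_j\|$, is therefore at most $e^{-\sqrt\eta\,n}\le e^{-\sqrt n}$.

If no requirement fails and $h=\sum_ju_j\zeta_j$, then $\|h\|^2\ge(\gamma^2-(5k+2)\tau^2)\|u\|^2\ge\gamma^2\|u\|^2/2$. Moreover $\|\Pi_{J,M}h\|\le\tau^2\sqrt{5k+2}\,\|u\|$. This proves \eqref{eq:angle}.
\end{proof}

Suppose that \eqref{eq:angle} holds and that the run is $i$-regular with $i\le k$. We construct a matrix $B$ for Lemma~\ref{lem:continue}. Take $J$ from Lemma~\ref{lem:krylov} and write $\Pi_j:=\Pi_{J,j}$. The projectors $\Pi_{j+1}-\Pi_j$ are mutually orthogonal, so the sum of $\|(\Pi_{j+1}-\Pi_j)r_l\|^2/\|r_l\|^2$ over all $j$ and all nonzero $r_l$ with $l\le i$ is at most $k+1$. Hence some $j$ with $k+2\le j<M$ satisfies
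\[
\|(\Pi_{j+1}-\Pi_j)r_l\|\le\tau\|r_l\|\qquad\text{for all }l\le i .
\]
For this $j$, define
\begin{equation}\label{eq:Bdef}
B:=\Pi_jA\Pi_j+\sigma(I-\Pi_j).
\end{equation}
This matrix is symmetric, and $\spec B\subset[1/\kappa,1]$. Since $A$ maps the range of $\Pi_j$ into that of $\Pi_{j+1}$, we have $\Pi_jA=\Pi_jA\Pi_{j+1}$. Therefore
\[
(B-\sigma I)r_l=\Pi_j(A-\sigma I)\Pi_jr_l=\Pi_jw_l+\Pi_jh_l-\Pi_jA(\Pi_{j+1}-\Pi_j)r_l .
\]
We estimate the three terms on the right.
\begin{itemize}
\item The vector that agrees with $w_l$ in the eigencomponents $\nu\in J$, and with $R_l(A)(A-\sigma I)b$ in the others, lies in the range of $\Pi_j$. So Lemma~\ref{lem:krylov} gives $\|w_l-\Pi_jw_l\|\le\tau\|w_l\|$.
\item By \eqref{eq:angle}, $\|\Pi_jh_l\|\le\tau\|h_l\|\le\tau(\|r_l\|+\|w_l\|)$.
\item The third term has norm at most $\tau\|r_l\|$.
\end{itemize}
Together these prove \eqref{eq:B}. By Lemma~\ref{lem:continue} and induction on $i$, the run is $(k+1)$-regular. The matrix $B$ may change with $i$, since regularity does not refer to it. From \eqref{eq:cheb} with $\mu_+/\mu_-=4\kappa$ we obtain
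\begin{equation}\label{eq:conv}
\|r_l\|\le6\sqrt\kappa\,e^{-l/\sqrt\kappa},\qquad\|w_l\|\le2\|r_l\|\qquad(l\le k).
\end{equation}

\subsection{Attainable accuracy}

We continue to assume \eqref{eq:angle}, and let $k\ge\sqrt\kappa\log(6\sqrt\kappa/\eps)$. Then $\|r_k\|\le\eps$, and \eqref{eq:d} gives
\begin{equation}\label{eq:true}
\|b-Ax_k\|\le\|d_k\|+3\eps/\sigma .
\end{equation}
The bound $\|d_k\|\lesssim\eps$ from \eqref{eq:crude} contains powers of $\kappa$. We now remove them. Let $B$ be the matrix \eqref{eq:Bdef} for $i=k$, and put
\[
y:=\rho_0T_k^{-1}e_0=\sum_{l<k}\alpha_l\rho_lc_l,\qquad N_l:=\rho_l\|c_l\|\ge\rho_l .
\]
Then $\|y\|\ge\rho_0/2\ge1/4$ and $y_j=\rho_j^{-1}\sum_{i=j}^{k-1}\alpha_i\rho_i^2$. For $j\le l$, entry $j$ of $\Theta_l\rho_lc_l$ is the same sum restricted to $i\ge l$, so it lies between $0$ and $y_j$. Consequently
\begin{equation}\label{eq:theta}
\tfrac12N_l\le\alpha_lN_l\le\Theta_lN_l\le\|y\|\qquad(l<k).
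\end{equation}

Unroll the recurrences for $p_l$ and $s_l$, and use \eqref{eq:crude}, \eqref{eq:B} and \eqref{eq:zgap}. This gives
\begin{equation}\label{eq:psz}
\|p_l-\rho_lV_{l+1}c_l\|\lesssim\eps\rho_l,\quad\|s_l-(B-\sigma I)p_l\|\lesssim\tau\rho_l,\quad\|z_l-As_l\|\lesssim\eps\rho_l .
\end{equation}
By Lemma~\ref{lem:paige}(b), $\|p_l\|,\|s_l\|,\|z_l\|\le2N_l$. Also $\beta_lN_{l-1}=\rho_l\sqrt{\beta_l}\,\|c_{l-1}\|\le N_l$. Thus \eqref{eq:local} and \eqref{eq:theta} yield
\[
\Theta_l\|\delta^s_l\|,\ \Theta_l\|\delta^z_l\|,\ \|\delta^r_l\|,\ \|\delta^w_l\|=O(\eps\|y\|),\qquad\|\delta^x_l\|\le\eps(\|x_l\|+2\|y\|).
\]
Inserting these bounds into \eqref{eq:dsum} gives
\begin{equation}\label{eq:dfinal}
\|d_k\|=O(k\eps)\Bigl(\max_{l\le k}\|x_l\|+\|y\|/\sigma\Bigr).
\end{equation}

It remains to compare $\|y\|$ with $\|x_k\|$. Let $U$ be the strictly upper triangular part of $V_k^TV_k$. We have $UT_ky=\rho_0Ue_0=0$ and $\omega_ky_{k-1}=\rho_k\le2\eps$. Lemma~\ref{lem:paige}(c) therefore gives
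\[
\|Uy\|\le2\kappa\|T_kUy\|\le2\kappa\bigl(2\sqrt k\,\eps+42(k+1)\tau\|y\|\bigr)\le\|y\|/4 .
\]
Hence $\|V_ky\|^2=\|y\|^2+2y^TUy\ge\|y\|^2/2$. By \eqref{eq:psz} and \eqref{eq:crude}, $\|x_k-V_ky\|\lesssim\eps$, and so $\|y\|\le2\|x_k\|$. Combining this with \eqref{eq:true}, \eqref{eq:dfinal} and Lemma~\ref{lem:angle} proves the main result.

\begin{theorem}\label{thm:random}
There are absolute constants $C_0$ and $C_1$ with the following property. Let $\sigma>0$ and $k\ge\sqrt\kappa\log(6\sqrt\kappa/\eps)$. Suppose that (A1)--(A3) hold after the scaling \eqref{eq:scale}, and that the rounding errors are diffuse. With probability at least $1-e^{-\sqrt n}$, Alg.\,\ref{alg} completes $k$ iterations without breakdown, $\|r_l\|\le6\sqrt\kappa\,e^{-l/\sqrt\kappa}\|b\|$ for all $l\le k$, and
\[
\|b-Ax_k\|\le C_1\,k\,\eps\,\max\Bigl\{\frac{\sigma}{\|A\|},\frac{\|A\|}{\sigma}\Bigr\}\,\|A\|\max_{l\le k}\|x_l\| .
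\]
\end{theorem}

The last bound is written in scale-invariant form: under \eqref{eq:scale}, the product of $\|A\|$ and the first maximum equals $1/\sigma$. For $\sigma$ of the order of $\|A\|$ it has the form $O(k\eps)\|A\|\max_l\|x_l\|$ of Greenbaum's bound on the residual gap of classic CG \cite{G97}. It covers the shift $\sigma=3\|A\|$ of Section~\ref{sec:invariant}, which the criterion based on $\psi_i$ rejects.

\section{Sharp accuracy results for a model problem}

Fix $0<\lambda_-<\lambda_+$ and $\sigma>0$, scaled as in \eqref{eq:scale}, and let $\eps\to0$. Constants in this section may depend on these three numbers. Let $A$ have
\[
n:=\bigl\lceil\exp\sqrt{\log(1/\eps)}\bigr\rceil
\]
equispaced eigenvalues from $\lambda_-$ to $\lambda_+$, and let $|(b,q_\nu)|=n^{-1/2}$ for all $\nu$. Thus $n=\eps^{-o(1)}$, and $n$ exceeds every fixed power of $\log(1/\eps)$. For $k=O(\log(1/\eps))$ and small $\eps$, conditions (A1)--(A3) hold with $\eta=1/n$ and $L=1+1/(\lambda_+-\lambda_-)$.

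Define the worst-case attainable accuracy $W:=\sup_{\text{runs}}\inf_i\|b-Ax_i\|$, and
\[
g(\mu):=\operatorname{arcosh}\max\Bigl\{1,\frac{|2\mu-\lambda_+-\lambda_-|}{\lambda_+-\lambda_-}\Bigr\},\qquad\theta:=\frac{g(0)}{\max\{g(0),g(\sigma)\}} .
\]
Then $\theta<1$ if and only if $\sigma>\lambda_-+\lambda_+$.

We use two classical inequalities \cite{Rivlin}. If $P$ has degree at most $d$ and $|P|\le1$ on $[\lambda_-,\lambda_+]$, then $|P'|\le2d^2/(\lambda_+-\lambda_-)$ on that interval, and $|P(\mu)|\le e^{dg(\mu)}$ for every real $\mu$. For $J\in\mathcal{J}$, including $J=\emptyset$, \eqref{eq:count} shows that each point of the interval lies within $O(k^2/\sqrt n)$ of an eigenvalue with index outside $J$. For $\deg P\le d=O(\log(1/\eps))$ and small $\eps$, it follows that
\begin{equation}\label{eq:norming}
|P(\mu)|\le2e^{dg(\mu)}\max_{\nu\notin J}|P(\lambda_\nu)| .
\end{equation}

\emph{Lower bound.} Let $\sigma>\lambda_-+\lambda_+$ and $m:=\lceil\log(2/\eps)/g(\sigma)\rceil$. The Chebyshev polynomial of the interval gives $\Lambda_m(\sigma)\le2e^{-mg(\sigma)}\le\eps$. Theorem~\ref{thm:lower} and \eqref{eq:norming} with $\mu=0$ yield
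\[
W\ge\Lambda_{m+1}(0)\ge\frac{e^{-(m+1)g(0)}}{2\sqrt n}=\eps^{\theta+o(1)} .
\]

\emph{Upper bound.} Let $\sigma>0$ be arbitrary and $k:=\lfloor\theta\log(1/(\eps n^4))/g(0)\rfloor$, so that $\eps e^{kg(\sigma)}\le n^{-4}$. Consider any $i$-regular run with $i\le k$. For $l\le i$ and $\nu\notin J$, Lemma~\ref{lem:krylov} gives
\[
|R_l(\lambda_\nu)|\le2n^{3/2}\|w_l\|,\qquad|G_{lj}(\lambda_\nu)|\le4n^{5/2}\|w_l\| .
\]
Use \eqref{eq:norming} to carry these bounds to the point $\sigma$. Then \eqref{eq:h3}, \eqref{eq:voc} and \eqref{eq:crude} give
\[
\|h_l\|\lesssim\eps n^{5/2}e^{kg(\sigma)}\|w_l\|\le n^{-3/2}\|w_l\| .
\]
So \eqref{eq:B} holds with $B=A$. By induction every run is $(k+1)$-regular, and Lemma~\ref{lem:paige}(a) gives $\spec T_{k+1}\subset[\lambda_--o(1),\lambda_++o(1)]$. By \eqref{eq:cheb},
\[
\|r_k\|=O\bigl(e^{-k(g(0)-o(1))}\bigr)=\eps^{\theta-o(1)} .
\]
Finally $\|b-Ax_k\|\le\|d_k\|+3\|r_k\|/\sigma$ and $\|d_k\|\lesssim\eps$, so $W\le\eps^{\theta-o(1)}$.

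For diffuse errors, Theorem~\ref{thm:random} applies with $k=\lceil\sqrt\kappa\log(6\sqrt\kappa/\eps)\rceil$, and regularity gives $\|x_l\|\lesssim1$. We summarize.

\begin{theorem}\label{thm:model}
For the model problem, as $\eps\to0$:
\begin{itemize}
\item[(a)] If $0<\sigma\le\lambda_-+\lambda_+$, then $W\le\eps^{1-o(1)}$.
\item[(b)] If $\sigma>\lambda_-+\lambda_+$, then $W=\eps^{\theta+o(1)}$ with $\theta=g(0)/g(\sigma)<1$.
\item[(c)] For every fixed $\sigma>0$, a run with diffuse errors (for a fixed $L$) reaches $\|b-Ax_k\|\le\eps(\log(1/\eps))^{O(1)}$ in $k=O(\log(1/\eps))$ iterations, with probability at least $1-e^{-\sqrt n}$.
\end{itemize}
\end{theorem}

For example, $\lambda_+=9\lambda_-$ and $\sigma=\frac32\lambda_+$ give $g(0)=\log2$ and $g(\sigma)=\log4$. Asymptotically, worst-case errors then cost half of the digits, and diffuse errors cost a vanishing fraction of them.

The loss also occurs for shifts between the extreme eigenvalues. Before scaling, take $n$ equispaced eigenvalues in each of $[a,1]$ and $[2,3-a]$, with $0<a<1$ and equal components of $b$. Let $\sigma=3/2$ be the midpoint. A Chebyshev polynomial in $(\lambda-\sigma)^2\in[\frac14,\frac94]$ gives $\Lambda_{2j}(\sigma)\le2^{1-j}$. Theorem~\ref{thm:lower} and \eqref{eq:norming} on $[a,1]$ then give
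\[
W\ge\eps^{\theta'+o(1)},\qquad\theta':=2\log_2\frac{1+\sqrt a}{1-\sqrt a}.
\]
This exponent tends to zero with $a$, while Theorem~\ref{thm:random} still applies for every fixed $a$.

\section{Conclusion}

In the normwise error model, the need for a well-chosen shift in pipelined CG cannot be removed by a sharper worst-case analysis. The algorithm can be stopped as soon as the shifted system is solvable to working precision, and on the model problem this determines the exact exponent of the attainable accuracy. For diffuse errors and systems satisfying (A1)--(A3), only the order of magnitude of the shift matters. The iteration damps the amplified errors, and identity \eqref{eq:dsum} shows that they leave the true residual as well.

We have not optimized $C_0$. Condition (A3) is far from the sizes and precisions of the benchmarks in \cite{CV}, so Theorem~\ref{thm:random} does not contradict the failures reported there for large shifts, and we make no experimental claims. Diffuseness is a modelling assumption on the arithmetic. Preconditioning, which introduces a further gap, and variable shifts are not covered.

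\end{document}
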